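# NO FIXED ORDER OF CONIC DUALITY SUFFICES FOR CONVEX POLYNOMIAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Additional variables turn any polynomial program into a quadratic one. We show that no such reduction, to degree two or to any other fixed degree, is possible when convexity has to be kept. For every $d$ there is a convex polynomial $f$ whose epigraph is not a projection of a set defined by finitely many convex polynomials of degree at most $d$, their conjugates, and perspectives of these functions. Nor do such functions give an exact conic dual, affine in the parameter $c$, for the problem of minimizing $f(x)-c\cdot x$. There is also a convex polynomial in three variables that cannot be expressed with second order, power and exponential cones together. All results concern exact finite descriptions, not approximations.

## 1. INTRODUCTION

Consider the nonlinear program

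1.1 $$\underset{x}{\text{minimize}}\ \{f(x)\mid g(x)\le 0\}$$

Mangasarian [11] constructs duals of 1.1 by approximating $f$ and $g$ around a point $\bar x$, dualizing the approximate problem, and then releasing $\bar x$. With Taylor polynomials $T_d$ of degree $d$, the approximate problem is

1.2 $$\underset{p}{\text{minimize}}\ \{T_df(\bar x,p)\mid T_dg(\bar x,p)\le 0\}$$

The case $d=1$ leads to the dual of Wolfe [19], the case $d=2$ to the second order dual, and larger $d$ to instances of the higher order dual. We ask whether models of high order are ever indispensable. Convex polynomial data are the natural test, because 1.2 then coincides with 1.1 for large $d$. Such programs are also the subproblems of higher order Newton methods [1], and under linear constraints they can be solved to a given accuracy in polynomial time [17].

The degree of the data does not settle the question, since new variables can lower it. If convexity may be sacrificed, degree two always suffices, but then the dual of the model need no longer be exact. Often convexity can be kept. For example, $x^6\le r$ holds if and only if there are $z_1,z_2$ with

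$$x^2\le z_1,\qquad z_1^2\le z_2,\qquad z_2^2/z_1\le r$$

where the last function is the closed perspective of a convex quadratic. The calculus in [4] treats many other polynomials in this way.

To allow all such reformulations, we associate with a convex polynomial $g$ the cone

1.3 $$C_g=\operatorname{cl}\{(s,X,r)\mid s>0,\ s\,g(X/s)\le r\}$$

Its dual cone $C_g^*$ plays the same role for the conjugate of $g$. A *cone of order $d$* is a cone $C_g$ or $C_g^*$ with $\deg g\le d$, in any number of variables. Optimization over cones of order two is second order cone programming.

A set $S$ has a *lift* over a class of cones if

1.4 $$S=\{x\mid A_i(x,z)\in C_i,\ i=1,\dots,m,\ \text{ for some } z\}$$

with affine maps $A_i$ and cones $C_i$ of the class. A function $f$ has an *exact dual* over the class if, with data of the same kind,

1.5 $$\min_x\{f(x)-c\cdot x\}=\sup_z\{A_0(c,z)\mid A_i(c,z)\in C_i,\ i=1,\dots,m\}\quad\text{for all }c$$

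No bound is placed on $m$ or on the dimension of $z$.

We prove that for every $d$ some convex polynomial has neither a lifted epigraph nor an exact dual over the cones of order $d$. For $d=2$, three variables are enough, even if power and exponential cones are admitted as well. The duality theorems of [11,19] are unaffected, since those duals contain $f$ itself.

The closest positive results point the other way. Scheiderer obtained second order cone lifts for all closed convex semialgebraic sets in the plane [15], and for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature [16]. The latter sharpens a semidefinite representation theorem of Helton and Nie [9]. On the negative side, Fawzi [7] showed that the $3\times3$ semidefinite cone has no second order cone lift, and Averkov [3] and Saunderson [13] extended his argument to other cones. These obstructions depend on a rich supply of faces, whereas our sets are smooth and strictly convex.

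Our obstruction comes from a symmetry that scales different variables at different rates. As in [8], a lift factors the slack of the tangent inequalities. We pass to the leading terms of this factorization, a device used for another purpose in [14]. In the second order case the resulting test is the one for sums of nonnegative exponential trinomials, familiar from [5,10]. The main work is to find a test for order $d$ and to construct convex polynomials that fail the tests.

Section 2 contains the three-variable theorem 2.1, a test 2.5 and a construction theorem 2.6. Section 3 contains the theorem 3.1 for arbitrary order and its test 3.3. Proofs are given in Section 4.

## 2. SECOND ORDER CONES

We call a closed convex cone of dimension at most three *elementary* if it is definable, with parameters, in the real field with the exponential function. The power cones and the exponential cone are elementary. Every second order cone has a lift over three-dimensional second order cones, which are also elementary.

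Let $f\ge0$ be a coercive convex polynomial with $f(0)=0$. We say that a class of cones *describes* $f$ if at least one of the following holds.

(i) Some set that agrees with the epigraph of $f$ near the origin has a lift over the class.

(ii) The compact set $\{(x,y)\mid f(x)+y^2\le1\}$ has a lift over the class.

(iii) $f$ has an exact dual over the class.

**2.1 Theorem** There is a coercive convex polynomial $f\ge0$ in three variables, with $f(0)=0$, that is not described by the elementary cones. ▮

Applying this to (ii) shows that the curvature hypothesis in [16] cannot be dropped.

**2.2 Corollary** There is a compact strictly convex set in $R^4$, bounded by a smooth real algebraic hypersurface, that has no second order cone lift. ▮

We now state the two tools behind the theorem. Let $J$ be a finite set of pairwise coprime odd positive integers containing 1. We index the variables by $J$ and put

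2.3 $$\delta_tx=(t^jx_j)_{j\in J}$$

for real or complex $t$. A polynomial $f$ has *weight* $N$ if $f(\delta_tx)=t^Nf(x)$. It is *graded convex* if it has a positive weight, is convex, and is positive away from the origin. Such a polynomial is coercive and vanishes at the origin.

Let $K$ be a compact convex set, and let the nonzero linear function $\ell$ attain its maximum over $K$ at $x$. We call

2.4 $$B(\omega)=\sum_{j\in J}\min(j,\omega)\,\ell_jx_j,\qquad \omega\ge0$$

a *profile* of $K$.

**2.5 Profile Theorem** If a graded convex polynomial $f$ is described by the elementary cones, then every profile of $\{f\le1\}$ is nonnegative. ▮

Every symmetric convex body can be approximated by level sets of convex forms (see [2]). With unequal weights this is no longer true. The next theorem gives a sufficient condition in terms of complex dilations.

**2.6 Realization Theorem** Let $K=-K$ be a compact convex set with nonempty interior, contained in a box $Q=\{x\mid |x_j|\le b_j,\ j\in J\}$. Let $\mathcal P$ be a compact set of real polynomials of bounded degree with the following properties.

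2.7 Each $P\in\mathcal P$ is nonnegative on $K$. Each boundary point of $K$ lies on $\partial Q$ or is a zero of some $P\in\mathcal P$.

2.8 For $x\in K$ and $P\in\mathcal P$, the polynomial $t\mapsto P(\delta_tx)$ has no zeros on the circle $|t|=1$, except possibly simple zeros at $\pm1$.

2.9 If $x\in K$, $P\in\mathcal P$ and $P(x)=0$, then $\nabla^2P(x)$ is negative definite on the orthogonal complement of $\nabla P(x)$.

Then $K$ is a Hausdorff limit of sets $\{f\le1\}$ with $f$ graded convex. ▮

## 3. CONES OF HIGHER ORDER

Our main result is that raising the order postpones the difficulty but never removes it.

**3.1 Theorem** For every $d\ge2$ there is a graded convex polynomial that is not described by the cones of order $d$. ▮

The epigraph of this polynomial does have a lift over cones whose order is its own degree. Hence we obtain the following.

**3.2 Corollary** The class of sets that have a lift over the cones of order $d$ increases strictly at infinitely many values of $d$. ▮

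Lifts are preserved by sums, maxima, monotone composition and partial minimization of functions. So no finite sequence of these operations produces the polynomial of Theorem 3.1 from convex polynomials of degree at most $d$.

For large $d$ we cannot require profiles to be nonnegative. What survives is a bound on their cancellation.

**3.3 Profile Theorem** For every $d\ge2$ there are $\alpha\in(0,1)$ and $C\ge1$, depending only on $d$, with the following property. If a graded convex polynomial $f$ is described by the cones of order $d$, then every profile $B$ of $\{f\le1\}$ satisfies

3.4 $$\int_0^\infty|B(\omega)|\,\omega^\alpha e^{-\lambda\omega}d\omega\le C\int_0^\infty B(\omega)\,\omega^\alpha e^{-\lambda\omega}d\omega\quad\text{for all }\lambda>0$$ ▮

We violate 3.4 with a set $J$ consisting of 1, 3 and the primes in an interval $[a,2a]$. The number of variables therefore depends on $d$. The degrees in Theorems 2.1 and 3.1 come from compactness arguments and are not computed. We make no assertion about semidefinite lifts with blocks larger than $2\times2$.

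## 4. PROOFS

We write $D_g(X,Y)=g(X)-g(Y)-\nabla g(Y)\cdot(X-Y)$. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

We use the o-minimality of the real exponential field [18] and these consequences of it [6]. Definable choice is available. A definable function of one variable has one-sided limits, has finitely many isolated zeros, and is $C^3$ outside a finite set. In addition, a positive semialgebraic function is asymptotic to some $ct^p$ as $t\downarrow0$.

We first record the geometry of the cones 1.3.

**4.1 Lemma** Up to a linear isomorphism and a direct factor that is a subspace, every face of a cone of order $d$ is a product of at most two half-lines, or is $C_h$ or $C_h^*$ for a coercive convex polynomial $h$ of degree at most $d$. For such an $h$, a pair of nonzero orthogonal vectors in $C_h$ and $C_h^*$ is, up to positive factors, one of the following:

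(a) $(1,Y,h(Y))$ and the linear function whose value at $(1,X,h(X))$ is $D_h(X,Y)$;

(b) $(0,0,1)$ and the linear function $s$.

*Proof:* After subtracting an affine function we may assume $g\ge0=g(0)$. The zero set of $g$ is convex, and a polynomial that vanishes on a convex set vanishes on its affine hull. So the zero set is a subspace. By convexity $g$ is constant along it, and the restriction $h$ of $g$ to a complement is coercive. If the complement is trivial, we obtain a quadrant.

Otherwise $h$ has degree at least two on every line. It is therefore strictly convex and superlinear, and $C_h$ meets $\{s=0\}$ only in the ray through $(0,0,1)$. The supporting functions at the boundary rays are those listed, and each exposes just one ray. Hence all nonzero proper faces of $C_h$ and $C_h^*$ are rays. Q.E.D.

**4.2 Lemma** Let $f$ be graded convex of weight $N$, and let it be described by the elementary cones or by the cones of order $d$. Let $f(x)=1$, and let $B$ be the profile 2.4 with $\ell=\nabla f(x)$. Then there are faces $F_1,\dots,F_m$ of cones of the class, and curves $v_i(t)\in F_i$ and $u_i(t)\in F_i^*$ defined for small $t>0$, such that $u_i(t)\cdot v_i(t)=0$ and

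4.3 $$\lim_{t\downarrow0}t^{-N}\sum_iu_i(t)\cdot v_i(e^\tau t)=\tau^2\int_0^N(B(\omega)-\omega)e^{\omega\tau}d\omega$$

for all real $\tau$. The right side is bounded for $\tau\le0$. The curves are definable in the first case and semialgebraic in the second.

*Proof:* Given a lift 1.4 of a nonempty set $S$, let $F_i$ be the smallest face of $C_i$ containing all feasible values of $A_i$. By averaging, some feasible point is mapped into the relative interior of every $F_i$. Conic duality [4] then shows that an affine function is nonnegative on $S$ if and only if it has the form

4.4 $$u_0+\sum_iu_i\cdot A_i,\qquad u_0\ge0,\quad u_i\in F_i^*$$

on the affine space where $A_i\in\operatorname{span}F_i$ for all $i$.

Suppose that (iii) holds. Let $S$ consist of the pairs $(c,r')$ for which $r'\ge-A_0(c,z)$ for some $z$ feasible in 1.5. For fixed $c$, the infimum of $r'$ is the conjugate $f^*(c)$. So $f(y)\le r$ if and only if $r+r'-c\cdot y\ge0$ on $S$. By 4.4 this gives a lift of the epigraph using linear constraints and the cones $F_i^*$. These cones are elementary in the first case, and have lifts of order $d$ by Lemma 4.1 in the second. Thus (iii) implies (i).

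In case (i), choose a lifted point above $(\delta_tx,t^N)$, and let $v_i(t)$ be the value of $A_i$ there. For small $t$ the tangent inequality at this point is valid on the whole convex set. Let $u_i(t)$ be multipliers 4.4 for it. Both choices can be made definably, or semialgebraically in the second case. Since the inequality is tight, $u_0=0$ and $u_i(t)\cdot v_i(t)=0$. Moreover,

$$\sum_iu_i(t)\cdot v_i(e^\tau t)=D_f(\delta_{e^\tau t}x,\delta_tx)=t^N\Big(e^{N\tau}-1-\sum_j\ell_jx_j(e^{j\tau}-1)\Big)$$

Euler's identity gives $\sum_jj\ell_jx_j=N$, and two integrations by parts give 4.3.

In case (ii), use the points $(\delta_tx,\sqrt{1-t^N})$. This adds only $O(t^{2N})$ to the last display. Q.E.D.

**Proof of Theorem 2.5** Every profile is a positive multiple of one considered in Lemma 4.2. The terms in 4.3 are nonnegative, so the limits

$$k_i(\tau)=\lim_{t\downarrow0}t^{-N}u_i(t)\cdot v_i(e^\tau t)$$

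are finite. They are definable and nonnegative, and $k_i(0)=0$.

The kernel $e^{N\tau'}k_i(\tau-\tau')$ is the limit of $t^{-N}u_i(e^{\tau'}t)\cdot v_i(e^\tau t)$, so it has rank at most three. Thus the translates of $k_i$ span a space of dimension at most three. All members of this space are $C^3$ outside one common finite set. By translation invariance they are $C^3$ everywhere. The space is closed under differentiation, so $k_i$ satisfies a linear differential equation with constant real coefficients, of order at most three.

Suppose $k_i\not\equiv0$. Since $k_i(0)=k_i'(0)=0$, the least possible order is three. Let $p$ be a real characteristic root. If the other two were not real, the definable function $k_i'-pk_i$ would have infinitely many isolated zeros. So all three roots are real, and $k_i$ is a positive multiple of the second divided difference of $\omega\mapsto e^{\omega\tau}$ at these roots.

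By the Hermite–Genocchi formula, $k_i(\tau)=\tau^2\int e^{\omega\tau}d\mu_i(\omega)$ for a nonnegative measure $\mu_i$ of compact support. Uniqueness of the Laplace transform in 4.3 gives $B(\omega)\ge\omega$ on $[0,N]$. For $\omega\ge N$ we have $B(\omega)=N$. Q.E.D.

For cones of order $d$ the rank is unbounded, and we identify the limits directly.

**4.5 Lemma** Let $h$ be a coercive convex polynomial of degree at most $d$. Let $X(t)$ be a semialgebraic curve that is not constant for small $t>0$. Then there are $\nu\ne0$ and $c>0$ such that, for all $\tau$,

$$\lim_{t\downarrow0}t^{-\nu}D_h(X(e^\tau t),X(t))=c\,\psi(\nu\tau)$$

where

4.6 $$\psi(\tau)=D_G(E_{e^\tau}\xi,\xi),\qquad E_s=\operatorname{diag}(s^{1/k_j}),\quad k_j\in\{2,\dots,d\}$$

Here $G$ is a nonnegative convex polynomial of degree at most $d$, with $G\circ E_s=sG$ for $s>0$ and $G(\xi)=1$.

*Proof:* Either $X(t)$ converges, in which case we move its limit to the origin, or $|X(t)|\to\infty$. Subtract from $h$ its tangent at the origin. By strict convexity $h$ is then positive elsewhere. So $s(t)=h(X(t))\sim ct^\nu$, with $\nu>0$ in the first case and $\nu<0$ in the second. Limits in $s$ are taken at $0$ or at $\infty$ accordingly.

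For $e\ne0$, let $k(e)$ be the lowest exponent of the polynomial $r\mapsto h(re)$ in the first case, and the highest in the second. We have $2h(e+e')\le h(2e)+h(2e')$. Hence the sets $\{k\ge k_0\}\cup\{0\}$ in the first case, and $\{k\le k_0\}\cup\{0\}$ in the second, form a flag of subspaces. Take coordinates in a basis $(e_j)$ adapted to this flag, and put $k_j=k(e_j)$. A nonzero combination of basis vectors with a common value of $k_j$ has that same value of $k$.

The nonnegative polynomials $G_s=s^{-1}h\circ E_s$ stay bounded on bounded parts of the coordinate axes. By convexity they stay bounded on bounded sets. Their coefficients are constants times powers of $s$, so they converge to a convex polynomial $G\ge0$ with $G\circ E_s=sG$.

The zero set of $G$ is a subspace invariant under $E_s$. If it were nontrivial, it would contain a nonzero vector supported on coordinates with a common $k_j$. The choice of basis excludes this. So $G$ is coercive, and the convex sets $\{G_s\le1\}$ are eventually uniformly bounded.

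The semialgebraic curve $\xi(t)=E_{s(t)}^{-1}X(t)$ therefore converges to some $\xi$ with $G(\xi)=1$. Finally,

$$s(t)^{-1}D_h(X(e^\tau t),X(t))=D_{G_{s(t)}}\big(E_{s(e^\tau t)/s(t)}\,\xi(e^\tau t),\ \xi(t)\big)\to\psi(\nu\tau)$$

Q.E.D.

**4.7 Lemma** Every function 4.6 has the form $\psi(\tau)=\tau^2\int_0^1b(s)e^{\tau s}ds$ with $b$ continuous. There are $c,C>0$ and $\alpha\in(0,1)$, depending only on $d$, such that

4.8 $$\psi(\tau)\ge c\,\tau^2(1+e^\tau)/(1+\tau^2)$$

4.9 $$\int_0^1|b|\,L^\alpha e^{\tau s}ds\le C\int_0^1b\,L^\alpha e^{\tau s}ds$$

for all real $\tau$ and all affine functions $L(s)$ that are nonnegative on $[0,1]$.

*Proof:* Put $c_k=\sum_{k_j=k}\xi_j\partial_jG(\xi)$. Euler's identity gives $\sum_kc_k/k=1$, and

$$\psi(\tau)=e^\tau-1-\sum_kc_k(e^{\tau/k}-1),\qquad b(s)=\sum_kc_k\min(s,1/k)-s$$

Let $\phi(r)=G(\xi+r(E_{e^\tau}\xi-\xi))$. For $\tau\le0$ this polynomial lies between 0 and 1 on $[0,1]$. Hence $\phi'(0)=\sum_kc_k(e^{\tau/k}-1)$ is bounded in terms of $d$. The functions $e^{\tau/k}-1$ are linearly independent, so $|c_k|\le C$. Since $b(0)=b(1)=0$, it follows that $|b(s)|\le Cs(1-s)$.

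Now let $\tau\ne0$ be arbitrary. By convexity, $R(r)=\phi(r)-1-\phi'(0)r$ lies between 0 and $\psi(\tau)$ on $[0,1]$. Therefore $R(r)\le C\psi(\tau)(1+|r|)^d$ for all real $r$. If $\psi(\tau)\le|e^\tau-1|/2$, then $|\phi'(0)|\ge|e^\tau-1|/2$, and $\phi\ge0$ gives $R(-2/\phi'(0))\ge1$. In either case,

4.10 $$\psi(\tau)\ge c\min(1,|e^\tau-1|)^d$$

Letting $\tau\to-\infty$ gives $\sum_kc_k-1\ge c$.

Put $H=\nabla^2G(\xi)$ and $v=(\xi_j/k_j)_j$. Differentiating Euler's identity gives $(Hv)_j=(1-1/k_j)\partial_jG(\xi)$. Thus $\xi\cdot Hv=\sum_kc_k-1\ge c$. Also $\xi\cdot H\xi\le C$, because $0\le G(r\xi)\le1$ on $[0,1]$. By the Cauchy–Schwarz inequality,

$$\psi''(0)=v\cdot Hv\ge c$$

This and the bound on the $c_k$ prove 4.8 for small $|\tau|$ and for large positive $\tau$. Inequality 4.10 covers the remaining $\tau$.

Let $\mathbb E$ denote expectation for the probability density on $[0,1]$ proportional to $s(1-s)e^{\tau s}$. Its normalizing constant is at most $C(1+e^\tau)/(1+\tau^2)$. So $\tilde b=b/(s(1-s))$ satisfies $|\tilde b|\le C$ and $\mathbb E\tilde b\ge c$.

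We may normalize $L$ so that $\mathbb EL=1$. Then $L$ is a convex combination of $s/\mathbb Es$ and $(1-s)/\mathbb E(1-s)$. The product $\mathbb Es\cdot\mathbb E(1/s)$ is continuous in $\tau$ and has finite limits at $\pm\infty$. By symmetry the same holds for $1-s$. Hence $\mathbb E(1/L)\le C$.

Since $|L^\alpha-1|\le\alpha(L+1/L)$, a small $\alpha$ depending only on $d$ gives $\mathbb E(\tilde bL^\alpha)\ge c/2$. On the other hand $\mathbb E(|\tilde b|L^\alpha)\le C$. This proves 4.9. Q.E.D.

**Proof of Theorem 3.3** Apply Lemma 4.2 and consider one term of 4.3 for small $t$. A half-line contributes nothing, because if the product of two semialgebraic functions vanishes, then one of them vanishes near $t=0$. Pairs of type (b) in Lemma 4.1 also contribute nothing. Every remaining term equals

$$a_1(e^\tau t)a_2(t)\,D_h(X(e^\tau t),X(t))\quad\text{or}\quad a_1(e^\tau t)a_2(t)\,D_h(X(t),X(e^\tau t))$$

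with semialgebraic $a_1,a_2>0$ and $X$.

Apply Lemma 4.5, replacing $(t,\tau)$ by $(e^\tau t,-\tau)$ in the second case. The terms are nonnegative and their sum is $O(t^N)$. So each term with a nonzero limit in 4.3 contributes

$$\gamma_ie^{p_i\tau}\psi_i(\nu_i\tau)=\tau^2\int B_i(\omega)e^{\omega\tau}d\omega,\qquad B_i(\omega)=\gamma_i|\nu_i|\,b_i\Big(\frac{\omega-p_i}{\nu_i}\Big)$$

Here $\gamma_i>0$, $\nu_i\ne0$, and $b_i$ is extended by zero outside $[0,1]$.

This contribution is bounded as $\tau\to-\infty$. By 4.8, both $p_i$ and $p_i+\nu_i$ are therefore nonnegative. Now 4.9, with $L(s)=p_i+\nu_is$ and $\tau=-\lambda\nu_i$, shows that $B_i$ satisfies 3.4. Uniqueness of the Laplace transform gives

$$B(\omega)=\min(\omega,N)+\sum_iB_i(\omega)$$

Inequality 3.4 holds for nonnegative functions and is preserved by addition. Q.E.D.

We turn to the constructions. Let $Z$ consist of the origin and the coordinate axes of index $j>1$. Since the indices are pairwise coprime, $x\notin Z$ if and only if the indices of its nonzero coordinates have greatest common divisor 1.

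**4.11 Lemma** There is a graded convex polynomial $g$, with weight divisible by $L=2\prod_{j\in J}j$, whose Hessian is positive definite outside $Z$.

*Proof:* Put $S=\sum_jx_j^{L/j}$ and fix a large integer $k$. For each $I\subset J$ with greatest common divisor 1, and each $l\in J\setminus I$, choose a monomial $\nu_{I,l}$ in the variables indexed by $I$. We require that all its exponents be at least $L$ and that $x_l\nu_{I,l}$ have weight $kL/2$. This is possible for large $k$.

On $\{S=1\}$ we have $|x_j|\le1$. There the second derivative of $S^k$ in a direction $y$ is at least $\sum_jx_j^Ly_j^2$. The second derivative of $x_l^2\nu^2$, with $\nu=\nu_{I,l}$, is

$$2(\nu y_l+x_l\nabla\nu\cdot y)^2+2x_l\nu\,(2y_l\nabla\nu\cdot y+x_l\,y\cdot\nabla^2\nu\,y)\ \ge\ \nu^2y_l^2-C\sum_jx_j^Ly_j^2$$

For small $\epsilon>0$, the second derivative of $g=S^k+\epsilon\sum x_l^2\nu_{I,l}^2$ is thus at least

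$$\tfrac12\sum_jx_j^Ly_j^2+\epsilon\sum\nu_{I,l}^2\,y_l^2$$

If $x\notin Z$, taking $I$ to be the support of $x$ shows that this form is positive definite. Dilation extends the conclusions from $\{S=1\}$ to the whole space. Q.E.D.

**Proof of Theorem 2.6** By 2.8, $\nabla P\ne0$ at every zero of $P$ in $K$. So each $P$ is positive on the interior of $K$, and in particular at the origin. Write

$$P(\delta_tx)=P(0)\prod_l(1-\lambda_lt)$$

with a fixed number of factors, allowing $\lambda_l=0$. Put

$$\rho_P(x)=\max_l|\lambda_l|,\qquad \pi_{P,q}(x)=\sum_l\lambda_l^q$$

The function $\rho_P(x)$ is continuous in $(x,P)$. By Newton's identities, $\pi_{P,q}$ is a real polynomial of weight $q$.

On the interior of $K$ no $\lambda_l$ has modulus one, by 2.8 and $K=-K$. Since $\rho_P(0)=0$, connectedness gives $\rho_P<1$ there. Let $\rho$ be the maximum of all the $\rho_P$ and all the $|x_j/b_j|^{1/j}$. Then $\rho<1$ in the interior of $K$, and $\rho=1$ on $\partial K$ by 2.7. Since $\rho(\delta_tx)=t\rho(x)$ for $t>0$, we have $K=\{\rho\le1\}$.

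Let $g$ be as in Lemma 4.11, and put $\chi=\det\nabla^2g$. This is a nonnegative polynomial of even weight, and it is positive outside $Z$. We claim that there are $\theta<1$ and $c,C>0$ such that

4.12 $$\nabla^2(\chi^3\pi_{P,q})\succeq\chi\,(c\rho_P^q-C\theta^q)\,I,\qquad \pi_{P,q}\ge\rho_P^q-C\theta^q$$

on $\partial K$, for all $P\in\mathcal P$ and all large even $q$. By compactness it suffices to prove this near each pair $(x_0,P_0)$.

Consider first the roots that have modulus less than one at $(x_0,P_0)$. Their $q$th power sum is holomorphic in $x$ and is $O(\theta^q)$ on a complex neighborhood, for some $\theta<1$. By Cauchy's estimates its first two derivatives are also $O(\theta^q)$. After multiplication by $\chi^3$, its Hessian is $O(\chi\theta^q)$. This proves the claim if there are no other roots.

Suppose that some root has modulus one. Then $x_0\notin Z$, since on the axis of index $j>1$ the roots are invariant under multiplication by $e^{2\pi i/j}$, contrary to 2.8. So $\chi\ge c$ nearby. The root is simple and equals $\pm1$, and it continues to a real analytic root $\lambda$.

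Near $x_0$, the function $P_0(\pm x)$ is a positive smooth multiple of $1-|\lambda(x)|$. By 2.9, the Hessian of $\sigma=\log|\lambda|$ is positive definite on the orthogonal complement of $\nabla\sigma$. Hence $\nabla^2\sigma+q_0\nabla\sigma\nabla\sigma^T$ is positive definite for some $q_0$. This persists uniformly near $(x_0,P_0)$ when $\sigma$ is replaced by $\sigma_q=\sigma+(3/q)\log\chi$ with $q$ large. Therefore

$$\nabla^2(\chi^3\lambda^q)=q\chi^3\lambda^q\,(\nabla^2\sigma_q+q\nabla\sigma_q\nabla\sigma_q^T)\succeq c\lambda^qI$$

This proves 4.12.

Fix $\theta_1\in(\theta,1)$. By compactness, choose a finite set $\mathcal P'\subset\mathcal P$ such that $\max_{\mathcal P'}\rho_P\ge\theta_1$ at every point of $\partial K$ where $\max_{\mathcal P}\rho_P=1$. Let $k$ be the weight of a large power $g^e$, and put

$$h=\gamma g^e+\sum_j(x_j/b_j)^{k/j}$$

where $\gamma>0$ is so small that $\gamma g^e\le1$ on $Q$. Then $h$ is graded convex and $\nabla^2h\succeq c\chi I$ on $\partial K$. Also $h\ge1$ on $\partial Q$ and $h\le|J|+1$ on $Q$. For a large integer $r$, define

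$$f=h^r+\chi^3\sum_{P\in\mathcal P'}\pi_{P,q}$$

where the even number $q$ is chosen so that $f$ has weight $rk$.

Each point of $\partial K$ is of one of two kinds. Either it lies on $\partial Q$, and then $h^r\ge1$ and $\nabla^2h^r\succeq c\chi I$. Or $\max_{\mathcal P}\rho_P=1$ there, and then $\chi\ge c$ and some $P\in\mathcal P'$ has $\rho_P\ge\theta_1$. In both cases 4.12 gives

$$\nabla^2f\succeq\chi\,(c\theta_1^q-C\theta^q)\,I,\qquad c\theta_1^q-C\theta^q\le f\le(|J|+1)^r+C$$

with constants independent of $r$. By dilation, $f$ is graded convex for large $r$.

On $\partial K$, the function $f^{1/(rk)}$ lies between $\theta_1-o(1)$ and $(|J|+1)^{1/k}+o(1)$ as $r\to\infty$. The same bounds then hold for $f^{1/(rk)}/\rho$ away from the origin. We may take $\theta_1$ near 1 and $k$ large, so $\{f\le1\}$ is arbitrarily close to $K$. Q.E.D.

**4.13 Lemma** Let compact convex sets $K_n$ converge to $K$. Every profile of $K$ is a uniform limit of profiles of the $K_n$.

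*Proof:* Let $\ell$ attain its maximum over $K$ at $x$. The point $x^n$ of $K_n$ nearest to $x+\ell$ tends to $x$. The vector $x+\ell-x^n$ is an outer normal to $K_n$ at $x^n$, and it tends to $\ell$. Q.E.D.

**Proof of Theorem 2.1** Take $J=\{1,3,5\}$ and a small $\epsilon>0$. Let $Q$ be the box $|x_1|\le2$, $|x_3|\le1+2\epsilon$, $|x_5|\le2\epsilon$. Put

$$\ell=3x_1-x_3+x_5,\qquad L=3x_1+6x_3-13x_5$$

$$K=\{x\in Q\mid |\ell|\le2,\ |L|\le9-\epsilon\}$$

We verify 2.8 for the four functions $2\mp\ell$ and $9-\epsilon\mp L$. By symmetry it suffices to take the upper signs.

Suppose that $2-\ell(\delta_tx)$ has a nonreal or multiple zero $t=e^{i\vartheta}$, and put $\xi=\cos\vartheta$. Replacing $(x,t)$ by $(-x,-t)$ if necessary, we may assume $\xi\ge0$. Divide the equation by $t$ and separate imaginary and real parts, using the derivative when $t=1$. This gives

$$\xi x_3-2\xi(2\xi^2-1)x_5=1,\qquad 3x_1=2\xi+(2\xi^2-1)x_3-(8\xi^4-8\xi^2+1)x_5$$

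The first equation forces $\xi\ge1-O(\epsilon)$. Together the equations express $L$ as a smooth function of $(\xi,x_5)$. It equals 9 when $\xi=1$, and it equals $4\xi+5/\xi$ when $x_5=0$. So $\partial L/\partial\xi=-1+O(\epsilon)<0$ in the relevant range. Hence $L\ge9$, which is impossible in $K$.

Next suppose that $L(\delta_tx)=9-\epsilon$ with $x\in K$ and $|t|=1$. On $K$ both $|x_1|$ and $|x_3|$ are at most $1+O(\epsilon)$. As $\epsilon\to0$, the point $(x_1,x_3,t)$ must therefore approach $\pm(1,1,1)$. The zero of $3t+6t^3-9$ at $t=1$ is simple. So for small $\epsilon$ our zero is simple, and by conjugation it is real.

Fix such an $\epsilon$. Subtract $\epsilon'|x|^2$ from each of the four functions, and let $K'\subset K$ be the part of $Q$ where they remain nonnegative. Conditions 2.7 and 2.9 hold for $K'$. So does 2.8 for small $\epsilon'>0$, by compactness and the stability of simple real zeros. Since $K'\to K$ as $\epsilon'\to0$, Theorem 2.6 shows that $K$ is a limit of sets $\{f\le1\}$ with $f$ graded convex.

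The point $x=(1+\epsilon/6,\ 1+3\epsilon/2,\ \epsilon)$ has $\ell=2$ and $L=9-7\epsilon/2$. It lies in $K$ and maximizes $\ell$ there. Its profile satisfies

$$B(3)=3x_1-3x_3+3x_5=-\epsilon<0$$

By Lemma 4.13, one of the sets $\{f\le1\}$ has a profile that takes a negative value. Theorem 2.5 completes the proof. Q.E.D.

For Theorem 3.1 we need two further lemmas. For $y=(x_1,x_3)$, put

$$M_1(s,y)=4s-x_1-3x_3,\qquad M_2(s,y)=2s-3x_1+x_3,\qquad F=M_1M_2$$

Let $K_0=\{y\mid |x_3|\le1,\ |3x_1-x_3|\le2\}$. For $y\in K_0$ and $s\ge1$, both factors of $F$ are nonnegative and increasing in $s$.

**4.14 Lemma** There are $\kappa,r_0\in(0,1)$ such that, for all $y\in K_0$ and $t=e^{i\vartheta}$,

$$|F(1,\delta_ty)|\ge\min\{r_0^2,\ F(1+\kappa\sin^2\vartheta,\,y),\ F(1+\kappa\sin^2\vartheta,\,-y)\}$$

*Proof:* Since $|x_1|,|x_3|\le1$, the factor $M_1(1,\delta_ty)$ vanishes only when $(y,t)=\pm(1,1,1)$. The imaginary part of $M_2(1,\delta_ty)/t$ is $-2\sin\vartheta\,(1-x_3\cos\vartheta)$. So the left side of the inequality vanishes only when $t=\pm1$ and $M_2(1,\pm y)=0$.

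Away from these points it is bounded below, which determines $r_0$. By compactness and symmetry, it remains to prove

4.15 $$|F(1,\delta_ty)|\ge F(1+\kappa\sin^2\vartheta,\,y)$$

for small $\kappa$, near each point with $t=1$ and $M_2(1,y)=0$. We use the nonnegative coordinates $\beta=M_2(1,y)$ and $\gamma=1-x_3$. In these coordinates $m=M_1(1,y)=(\beta+10\gamma)/3$.

At a point with $\beta=0$ and $\gamma>0$, the $t$-derivative of $F(1,\delta_ty)$ at $t=1$ is $-2\gamma m\ne0$. The analytic function $(|F(1,\delta_ty)|^2-F(1,y)^2)/\vartheta^2$ is thus positive nearby, and 4.15 follows.

Near $\beta=\gamma=\vartheta=0$, put $\Delta=\beta+\gamma+\vartheta^2$. Taylor expansion gives

$$e^{-6i\vartheta/5}M_1(1,\delta_ty)=m+\vartheta^2(2+O(\Delta))-i\vartheta\,(10+O(\Delta))$$

$$e^{-i\vartheta}M_2(1,\delta_ty)=\beta-\vartheta^2(3+O(\Delta))-i\vartheta\,(2\gamma+\vartheta^2+O(\Delta^2))$$

with real error terms. Multiply the first expression by the conjugate of the second and take the real part. We obtain

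$$|F(1,\delta_ty)|\ge m\beta+\vartheta^2\big(\beta+10\gamma+4\vartheta^2+O(\Delta^2)\big)$$

On the other hand, $F(1+\sigma,y)=m\beta+\sigma(2m+4\beta+8\sigma)$. This gives 4.15. Q.E.D.

**4.16 Lemma** For all large $a$ there is a real polynomial $W(t)=\sum_jw_jt^j$, with $j$ ranging over the primes in $[a,2a]$, such that $|W(e^{i\varphi})|\le\sin^2\varphi$ for all $\varphi$, the function $B_W(\omega)=\sum_j\min(j,\omega)w_j$ is supported in $[a,2a]$, and

$$\int|B_W|\ge c\sqrt a/\log^2a$$

*Proof:* By Chebyshev's bound the interval contains at least $ca/\log a$ primes. Divide them into consecutive disjoint triples. At least half of these triples have diameter at most $C\log a$. Let $n$ be the number of such triples. To each of them, $j_1<j_2<j_3$, assign

$$T(t)=\frac{t^{j_2}-t^{j_1}}{j_2-j_1}-\frac{t^{j_3}-t^{j_2}}{j_3-j_2}$$

The function $B_T$ is the tent of height one on $[j_1,j_3]$, and $T(e^\tau)=-\tau^2\int B_T(\omega)e^{\omega\tau}d\omega$. Since $T$ is odd, $T/(1-t^2)^2$ is a polynomial of degree less than $2a$ that is bounded by $C\log a$ on the unit circle.

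We use the random sign argument of Salem and Zygmund [12]. Apply Hoeffding's inequality at $O(a)$ equally spaced points of the circle, and Bernstein's inequality between them. This gives signs for which

$$\Big|\sum\pm T(e^{i\varphi})\Big|\le C\sqrt n\,(\log a)^{3/2}\sin^2\varphi$$

The tents have disjoint supports, and each has integral at least two. Dividing the sum by $C\sqrt n\,(\log a)^{3/2}$ gives $W$. Q.E.D.

**Proof of Theorem 3.1** Let $J$ consist of 1, 3 and the primes in $[a,2a]$. Write $y=(x_1,x_3)$ and $W_x(t)=\sum_{j>3}x_jt^j$, and put $s(\varphi)=1+\kappa\sin^2\varphi$. Let $\mathcal P$ consist of the real quadratic polynomials

$$F(s(\varphi),\pm y)-W_x(e^{i\varphi})W_x(e^{-i\varphi}),\qquad r_0^2-W_x(e^{i\varphi})W_x(e^{-i\varphi})$$

for $0\le\varphi\le2\pi$. Let $Q$ be the box $|x_1|\le2$, $|x_3|\le1$, and $|x_j|\le r_0/2$ for $j>3$. Put

$$\mu(x)=\min_{P\in\mathcal P}P(x),\qquad K=\{x\in Q\mid y\in K_0,\ \mu(x)\ge0\}$$

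The set $K$ is symmetric and contains a neighborhood of the origin. It is convex because $\sqrt{M_1M_2}$ is concave. Direct substitution shows that $\mu>0$ on $Z\cap Q$.

We first prove that

4.17 $$|P(\delta_tx)|\ge\mu(x)\qquad\text{for }x\in K,\ P\in\mathcal P,\ |t|=1$$

Let $t=e^{i\vartheta}$, and abbreviate $s=s(\varphi)$, $s_\pm=s(\varphi\pm\vartheta)$ and $W_\pm=|W_x(e^{i(\varphi\pm\vartheta)})|$. The subtracted term of $P(\delta_tx)$ has modulus $W_+W_-$. Since $r_0^2\ge W_\pm^2+\mu$, we have $r_0^2\ge W_+W_-+\mu$. This settles the polynomials of the second kind.

For the first kind, apply Lemma 4.14 to $\pm y/s$. Homogeneity and monotonicity of $F$ give

$$|F(s,\pm\delta_ty)|\ge\min\{r_0^2,\ F(\bar s,y),\ F(\bar s,-y)\},\qquad\bar s=s+\kappa\sin^2\vartheta$$

Now $(s_++s_-)/2=s+\kappa\cos2\varphi\,\sin^2\vartheta\le\bar s$. The arithmetic-geometric mean inequality, applied to each factor of $F$, yields

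$$F(\bar s,y)\ge\sqrt{F(s_+,y)F(s_-,y)}\ge\sqrt{(W_+^2+\mu)(W_-^2+\mu)}\ge W_+W_-+\mu$$

The same holds for $-y$. This proves 4.17.

For small $\epsilon>0$ we apply Theorem 2.6 to the polynomials $P_\epsilon=P-\epsilon(1+|x|^2)$ and the set

$$K_\epsilon=\{x\in K\mid\mu(x)\ge\epsilon(1+|x|^2)\}$$

A polynomial $P_\epsilon$ of the second kind has negative definite Hessian. One of the first kind equals $(\bar M-\sqrt R)(\bar M+\sqrt R)$, where $\bar M=(M_1+M_2)/2\ge0$ is affine and $R$ is a positive definite quadratic form in $(1,x)$. The Hessian of $\sqrt R$ is positive definite. Hence $K_\epsilon$ is convex and 2.9 holds. On $K_\epsilon$ we have $F(1,\pm y)>0$, so the constraint $|3x_1-x_3|\le2$ is inactive. This gives 2.7.

To check 2.8, suppose that $P_\epsilon(\delta_tx)=0$ with $x\in K_\epsilon$ and $|t|=1$. By 4.17,

$$\epsilon\,\Big|1+\sum_jx_j^2t^{2j}\Big|=|P(\delta_tx)|\ge\mu(x)\ge\epsilon(1+|x|^2)$$

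Equality must hold throughout. So $t^{2j}=1$ whenever $x_j\ne0$. Also $x\notin Z$ if $\epsilon$ is small, since $\mu$ is bounded away from zero on $Z\cap Q$. It follows that $t=\pm1$. Replacing $x$ by $-x$ if necessary, we assume $t=1$.

Consider $\phi(t)=P(\delta_tx)$. As $x$ is moved to the origin along a segment, 4.17 prevents zeros of $\phi$ from crossing the unit circle. So $\phi$ has no zeros in the closed unit disc. On the circle, $|\phi|\ge\mu(x)=\phi(1)$. The minimum modulus principle gives $\phi(t)\ge\phi(1)$ on $[0,1]$, and hence $\phi'(1)\le0$. The derivative of $P_\epsilon(\delta_tx)$ at $t=1$ is therefore

$$\phi'(1)-2\epsilon\sum_jjx_j^2<0$$

The zero is simple, and 2.8 holds.

By concavity of the constraints in their square root form, $\mu(\theta x)>0$ for $x\in K$ and $0\le\theta<1$. So $K_\epsilon\to K$ as $\epsilon\to0$. Theorem 2.6 now shows that $K$ is a limit of sets $\{f\le1\}$ with $f$ graded convex.

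It remains to find a profile of $K$ that violates 3.4, with the constants belonging to $d$. Let $W$ be the polynomial of Lemma 4.16 multiplied by $\pm\min(\kappa,r_0/2)$. Choose the sign so that

$$\int B_W(\omega)\,\omega^\alpha e^{-\omega/a}d\omega\le0$$

Let $\bar x$ be the point with $\bar y=(1,1)$ and $W_{\bar x}=W$. We have $F(s(\varphi),\bar y)=8\kappa^2\sin^4\varphi$ and $F(s(\varphi),-\bar y)\ge32$. The coefficients of $W$ are bounded by its maximum on the circle. Hence $\bar x\in K$.

The constraint with $\varphi=0$ reads $W_x(1)^2\le M_1(1,y)M_2(1,y)$. For every $\eta>0$ it implies the linear inequality

$$2\sqrt\eta\,W_x(1)\le M_2(1,y)+\eta M_1(1,y)$$

on $K$. Both sides vanish at $\bar x$. The corresponding profile is $B=B_2+\eta B_1+2\sqrt\eta\,B_W$, where

$$B_2(\omega)=3\min(1,\omega)-\min(3,\omega),\qquad B_1(\omega)=\min(1,\omega)+3\min(3,\omega)$$

Here $0\le B_1\le10$ and $0\le B_2\le2$, and $B_2$ vanishes for $\omega\ge3$.

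Take $\lambda=1/a$ and $\eta=a^{-1-\alpha}$. The integral of $B_2+\eta B_1$ against $\omega^\alpha e^{-\lambda\omega}$ is bounded independently of $a$. By the choice of sign, the right side of 3.4 is then bounded above independently of $a$. By Lemma 4.16 the left side is at least

$$c\sqrt\eta\,a^{\alpha}\frac{\sqrt a}{\log^2a}-C=\frac{c\,a^{\alpha/2}}{\log^2a}-C$$

So $B$ violates 3.4 when $a$ is large. Fix such an $a$. By Lemma 4.13, some set $\{f\le1\}$ with $f$ graded convex also has a profile that violates 3.4. By Theorem 3.3, this $f$ is not described by the cones of order $d$. Q.E.D.
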